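# Barvinok's naive algorithm and intersections of quadrics, up to the Barvinok–Pataki bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barvinok's naive algorithm rounds a solution $X^*$ of the semidefinite relaxation of a quadratic system to a random $n\times K$ matrix, which is known to be close to each constraint separately. We prove that, for any $k\le K(K+3)/2$ given constraints, this matrix is with probability at least $0.9$ within distance $O(\sqrt{\|X^*\|_2\,k/K})$ of a point that satisfies all $k$ of them exactly. The bound does not depend on $n$. Its order and the range of $k$ are both optimal, already for the distance geometry problem.

*Keywords:* distance geometry, concentration of measure, semidefinite relaxation, rank reduction

## 1. Introduction

Our subject is the following problem.

> **Quadratic feasibility in dimension $K$.** Given an integer $K>0$, symmetric $n\times n$ matrices $Q^1,\dots,Q^m$ and intervals $[L_i,U_i]$, find $x\in\mathbb R^{n\times K}$ such that
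> $$\forall i\le m\qquad L_i\le \operatorname{trace}(x^\top Q^ix)\le U_i. \tag{1}$$

If the constraints are indexed by the edges $\{i,j\}$ of a graph and the matrices are $(e_i-e_j)(e_i-e_j)^\top$, this is the interval Distance Geometry Problem ($i$DGP). If the intervals are single points, it is the DGP [1].

The *naive algorithm* factors a solution $X^*$ of the Semidefinite Programming (SDP) relaxation of Eq. (1) and multiplies the factor by a Gaussian matrix. Barvinok [2] introduced it for $K=1$, and Liberti and Vu [3] extended it to all $K$. Their main result [3, Thm. 5] assumes that $n$ is large and that $m$ is polynomial in $nK$. It states that, with probability at least $0.9$, the output $x'$ is within distance $O(\sqrt{\|X^*\|_2\ln(nK)})$ of each of the $m$ quadrics determined by $X^*$.

This does not show that $x'$ is close to the feasible set, since a point can be near each of several quadrics and far from their intersection. We address that gap with two results.

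(i) With probability at least $0.9$, for every $k\le K(K+3)/2$ and every choice of $k$ of the $m$ quadrics, the distance from $x'$ to their *intersection* is
$$O\left(\sqrt{\|X^*\|_2\,\frac{k\ln(em/k)}{K}}\right).$$
For a single choice fixed in advance, the logarithm is not needed. The constant is universal, and nothing is assumed about $n$, $m$ or the symmetric matrices $Q^i$. The case $k=1$ improves [3, Thm. 5] by a factor $\sqrt K$. When $m\le K(K+3)/2$, the case $k=m$ bounds the distance to the feasible set itself.

(ii) This order of magnitude is attained, in expectation, by DGP instances. With one more constraint than $K(K+3)/2$, the intersection can be empty, or nonempty but at distance of order $\sqrt{n\|X^*\|_2}$ from $x'$.

The threshold $K(K+3)/2=\binom{K+2}{2}-1$ is that of the Barvinok–Pataki theorem [4, 5]. That theorem shows that the intersection is nonempty, but does not locate it relative to $x'$. Approximate rank reduction, as in So, Ye and Zhang [6] and in Jain's sharp Johnson–Lindenstrauss theorem [7], bounds the relative violation of positive semidefinite constraints and does not give exact solutions.

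Closer in spirit is Gromov's waist theorem [8]. It implies that every continuous map to $\mathbb R^k$ has *some* fibre within typical distance $O(\sqrt k)$ of a Gaussian point, but it does not say which one. Klartag [9] showed that, for holomorphic maps, the fibre through the origin will do. Our theorem identifies such a fibre, up to a constant factor in the distance, for the real quadratic maps of Eq. (1). Finally, Barvinok and Rudelson [10] proved solvability for $K=1$ when a certain matrix attached to the system is small. We use the same matrix, but we make it small by a rescaling, so that no such hypothesis remains.

Sect. 2 recalls the algorithm. Sect. 3 proves (i). Sect. 4 treats the DGP and proves (ii).

## 2. The naive algorithm

In the form given in [3], the algorithm has four steps:

1. find $X^*\succeq0$ with $L_i\le\operatorname{trace}(Q^iX^*)\le U_i$ for all $i\le m$ (we assume throughout that one exists);
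2. compute an $n\times n$ matrix $T$ with $TT^\top=X^*$;
3. draw $g\in\mathbb R^{n\times K}$ with independent $N(0,1)$ entries;
4. return $x'=Tg/\sqrt K$.

For $J\subseteq\{1,\dots,m\}$ let
$$\mathcal D_J=\{x\in\mathbb R^{n\times K}\mid \forall i\in J\ \ \operatorname{trace}(x^\top Q^ix)=\operatorname{trace}(Q^iX^*)\}.$$
Every point of $\mathcal D_J$ satisfies the constraints of Eq. (1) indexed by $J$. The results in [2, 3] concern $|J|=1$.

Matrices carry the inner product $\langle A,B\rangle=\operatorname{trace}(A^\top B)$. The associated norm is $\|\cdot\|_F$, and $\operatorname{dist}$ refers to it. The operator norm is $\|\cdot\|_2$. Both norms are also used for linear maps between Euclidean spaces.

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices. For $F\in\mathbb S^n$, $\hat F$ is the operator $u\mapsto Fu$ on $\mathbb R^{n\times K}$, so that $\|\hat F\|_2=\|F\|_2$ and $\|\hat F\|_F=\sqrt K\|F\|_F$. The letters $C,c$ denote positive universal constants, which may change from line to line.

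## 3. Extension of the analysis to intersections of quadrics

The proof splits the covariance of $g$ into two parts. The first has small trace, and we replace it by a deterministic matrix of rank at most $K$ that has the same effect on the constraints. On the second, the constraints are spread over many directions, and a small correction of the Gaussian matrix satisfies them exactly. Sect. 3.2 constructs the correction and Sect. 3.3 the splitting.

### 3.1. Gaussian estimates and leverage matrices

We use five known results. In the first four, $\xi$ is a standard Gaussian vector of a Euclidean space, and $r\ge1$.

**(A)** *Concentration* ([11, §1.1], [12, Thm. 6.3.2]). If $f$ is 1-Lipschitz and $\operatorname{Prob}(f(\xi)\le\mu)\ge1/2$, then $\operatorname{Prob}(f(\xi)>\mu+\tau)\le e^{-\tau^2/2}$ for $\tau\ge0$. For a linear map $G$, with probability at least $1-2e^{-r}$,
$$\big|\|G\xi\|-\|G\|_F\big|\le C\sqrt r\,\|G\|_2.$$

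**(B)** *Hanson–Wright inequality* [12, Thm. 6.2.1]. For a symmetric operator $B$, with probability at least $1-2e^{-r}$,
$$|\langle\xi,B\xi\rangle-\operatorname{trace}B|\le C(\sqrt r\,\|B\|_F+r\|B\|_2).$$

**(C)** *Majorizing measure theorem* [13]. A nonempty compact set $\Omega$ has subsets $\Omega_s$, $s\ge0$, with $|\Omega_s|\le2^{2^s}$ and
$$\forall a\in\Omega\qquad \sum_{s\ge0}2^{s/2}\operatorname{dist}(a,\Omega_s)\le C\,\mathbb E\sup_{b\in\Omega}\langle b,\xi\rangle.$$

**(D)** *Dual Sudakov inequality* [14]. For any norm $N$ and any $s\ge0$, the Euclidean unit ball has a subset of size at most $2^{2^s}$ that approximates each of its points within $C2^{-s/2}\,\mathbb EN(\xi)$ in the norm $N$.

**(E)** *Bandeira–Boedihardjo–van Handel inequality* [15, Thm. 1.2 and Eq. (1.10)]. Let $B_j\in\mathbb S^d$ and let $\xi_j$ be independent $N(0,1)$ variables. Put $\sigma^2=\|\sum_jB_j^2\|_2$ and $v^2=\sup_{\|F\|_F\le1}\sum_j\langle B_j,F\rangle^2$. Then
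$$\mathbb E\Big\|\sum_j\xi_jB_j\Big\|_2\le2\sigma+C\sqrt{\sigma v}\,(\ln d)^{3/4}.$$

**Definition 1.** The *leverage matrix* of a linear space $\mathcal L$ of matrices with $n$ rows is $M(\mathcal L)=\sum_jB_jB_j^\top$, where $(B_j)$ is any orthonormal basis of $\mathcal L$. The *width* of a subspace $\mathcal S\subseteq\mathbb S^n$ is $\omega(\mathcal S)=\mathbb E\|\Xi\|_2$, where $\Xi$ is a standard Gaussian element of $\mathcal S$.

The matrix $M(\mathcal L)$ is positive semidefinite, does not depend on the basis, and has trace $\dim\mathcal L$. For subspaces of $\mathbb S^n$ it is the invariant studied in [10]. If $\Pi$ is the orthogonal projector on a subspace $\mathcal N\subseteq\mathbb R^{n\times K}$, then
$$\forall F\in\mathbb S^n\qquad\operatorname{trace}(\Pi\hat F)=\langle F,M(\mathcal N)\rangle. \tag{2}$$

Small leverage gives small width. As in Bansal, Jiang and Meka [16], inequality (E) serves to avoid a logarithmic loss.

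**Lemma 2.** *Let $0<\varepsilon\le1$, and let $\mathcal S\subseteq\mathbb S^n$ have dimension $k\le2K^2$. If $M(\mathcal S)\preceq\varepsilon KI$, then $\omega(\mathcal S)\le C\varepsilon^{3/16}\sqrt K$.*

*Proof.* We may assume $k\ge1$. Write $\Xi=\sum_j\xi_jB_j$ in an orthonormal basis. Let $P$ project on the eigenvectors of $M(\mathcal S)$ with eigenvalue greater than $\varepsilon/k$. Its rank $d$ is at most $k^2/\varepsilon\le4K^4/\varepsilon$.

For a unit vector $a\in\ker P$, the Cauchy–Schwarz inequality gives
$$\|\Xi a\|^2\le\|\Xi\|_F^2\sum_j\|B_ja\|^2\le\|\Xi\|_F^2\,\varepsilon/k.$$
Hence $\mathbb E\|\Xi-P\Xi P\|_2\le2\,\mathbb E\|\Xi(I-P)\|_2\le2\sqrt\varepsilon$.

If $d\ge1$, apply (E) to the matrices $PB_jP$ on the range of $P$. Here $\sigma^2\le\varepsilon K$, and $v\le1$ by Bessel's inequality. Moreover $(\ln d)^{3/4}\le Cd^{1/16}\le CK^{1/4}\varepsilon^{-1/16}$. Thus $\mathbb E\|P\Xi P\|_2\le2\sqrt{\varepsilon K}+C\varepsilon^{3/16}\sqrt K$. $\square$

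### 3.2. Systems with small leverage

We shall have to solve quadratic equations inside a subspace. Fix a subspace $\mathcal N\subseteq\mathbb R^{n\times K}$ and let $\mathcal H=\mathcal N^\perp$. For $F\succ0$ and $v\in\mathbb R^{n\times K}$,
$$\max_{u\in\mathcal H}\big(2\langle v,u\rangle-\langle u,Fu\rangle\big)=\min_{b\in\mathcal N}\langle v+b,F^{-1}(v+b)\rangle. \tag{3}$$
Indeed, both sides equal the squared norm of the projection of $F^{-1/2}v$ on $F^{1/2}\mathcal H=(F^{-1/2}\mathcal N)^\perp$.

For $A\in\mathbb S^n$, $t>0$ and $h\in\mathcal H$, let $G_t(A)h$ be the orthogonal projection of the pair $(h,0)$ on the subspace $\{(Au,tu)\mid u\in\mathcal H\}$. This defines a linear map $G_t(A)$ on $\mathcal H$ with $\|G_t(A)\|_2\le1$. By Eq. (3) with $F=A^2+t^2I$ and $v=Ah$,
$$\|G_t(A)h\|^2=\min_{b\in\mathcal N}\big\langle Ah+b,(A^2+t^2I)^{-1}(Ah+b)\big\rangle. \tag{4}$$
We also put $d_t(A)=\operatorname{trace}\big(A^2(A^2+t^2I)^{-1}\big)$, a smoothed count of the eigenvalues of $A$ of modulus above $t$.

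**Lemma 3.** *Let $A,A'\in\mathbb S^n$ and $t>0$.*

*(a) We have $\|G_t(A)-G_t(A')\|_2\le\frac2t\|A-A'\|_2$ and $\|G_t(A)-G_t(A')\|_F\le\frac{2\sqrt K}t\|A-A'\|_F$.*

*(b) If $M(\mathcal N)\preceq\frac K{16}I$, then $\|G_t(A)\|_F^2\ge\frac K4d_t(A)$.*

*Proof.* (a) Let $P,P'$ be the projectors defining $G_t(A),G_t(A')$, and let $D(v_1,v_2)=((A-A')v_2/t,0)$. Since $(I-D)(Au,tu)=(A'u,tu)$, we have $(I-P')P=(I-P')DP$. In the same way, $(I-P)P'=-(I-P)DP'$. Now
$$P-P'=(I-P')P-\big((I-P)P'\big)^\top,$$
so each of the two norms of $P-P'$ is at most twice that of $D$.

(b) Let $S=(A^2+t^2I)^{-1/2}$ and $B=SA$, so that $B^2=I-t^2S^2$ and $\|\hat B\|_F^2=Kd_t(A)$. Let $\Pi$ and $\Pi'$ project on $\mathcal N$ and $S\mathcal N$. By Eq. (4),
$$\|G_t(A)\|_F=\|(I-\Pi')\hat B(I-\Pi)\|_F\ge\|\hat B\|_F-\|\hat B\Pi\|_F-\|\Pi'\hat B\|_F.$$
By Eq. (2), $\|\hat B\Pi\|_F^2=\langle B^2,M(\mathcal N)\rangle\le Kd_t(A)/16$. It therefore suffices to prove $\|\Pi'\hat B\|_F\le\|\hat B\Pi\|_F$.

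The two projectors have equal rank, so this amounts to $\operatorname{trace}(\Pi'\hat S^2)\ge\operatorname{trace}(\Pi\hat S^2)$. Write $\Pi=VV^\top$ with $V^\top V=I$. Since $V^\top\hat S^4V\succeq(V^\top\hat S^2V)^2$,
$$\operatorname{trace}(\Pi'\hat S^2)=\operatorname{trace}\big((V^\top\hat S^2V)^{-1}V^\top\hat S^4V\big)\ge\operatorname{trace}(V^\top\hat S^2V)=\operatorname{trace}(\Pi\hat S^2).\qquad\square$$

The next lemma provides approximations in both matrix norms at once, as is customary for Gaussian chaos [13].

**Lemma 4.** *Let $\omega(\mathcal S)\le\sqrt K$ and $\nu>0$. Let $\Omega=-\Omega$ be a nonempty compact subset of $\mathcal S$ with $\mathbb E\sup_{A\in\Omega}\langle A,\Xi\rangle\le2\nu$. Then $\|A\|_F\le3\nu$ on $\Omega$. Moreover, for $s\ge0$ there are maps $\pi_s:\Omega\to\mathcal S$, taking at most $\exp(C2^s)$ values, and numbers $\rho_s(A)\ge\nu2^{-s}$ such that, for all $A\in\Omega$,*
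$$\sqrt K\|A-\pi_sA\|_F+2^{s/2}\|A-\pi_sA\|_2\le C\sqrt K\rho_s(A),\qquad\sum_{s\ge0}2^{s/2}\rho_s(A)\le C\nu. \tag{5}$$

*Proof.* The first claim follows from $\sqrt{2/\pi}\,\|A\|_F=\mathbb E|\langle A,\Xi\rangle|\le2\nu$.

Take the sets $\Omega_s$ from (C). Let $\rho_s(A)$ be the least number of the form $\nu2^{j-s}$, with $j\ge0$ an integer, that is at least $\operatorname{dist}(A,\Omega_s)$. This distance is at most $6\nu$, so $j\le s+3$. Also $\rho_s(A)\le2\operatorname{dist}(A,\Omega_s)+\nu2^{-s}$, which gives the second inequality in (5).

Let $A'$ be a point of $\Omega_s$ nearest to $A$. Apply (D) to the norm $\|\cdot\|_2$ on $\mathcal S$, and let $B$ be a point of the resulting finite set that approximates $(A-A')/\rho_s(A)$. Put $\pi_sA=A'+\rho_s(A)B$. Then
$$\|A-\pi_sA\|_F\le2\rho_s(A),\qquad\|A-\pi_sA\|_2\le C2^{-s/2}\sqrt K\rho_s(A),$$
and $\pi_s$ takes at most $(s+4)2^{2^{s+1}}$ values. $\square$

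**Proposition 5.** *There is a universal constant $\kappa\in(0,1/16]$ with the following property. Let $k\ge1$, and let the subspaces $\mathcal S\subseteq\mathbb S^n$ and $\mathcal N\subseteq\mathbb R^{n\times K}$ have dimension at most $k$ and satisfy*
$$\omega(\mathcal S)\le\kappa\sqrt K,\qquad M(\mathcal N)\preceq\kappa KI.$$
*Let $h$ be a standard Gaussian element of $\mathcal H=\mathcal N^\perp$. With probability at least $0.9$, there is $w\in\mathcal H$ such that $\|w-h\|_F\le\sqrt k/\kappa$ and $ww^\top-KI$ is orthogonal to $\mathcal S$.*

*Proof.* We may assume $\mathcal S\ne\{0\}$. No constant $C$ below depends on $\kappa$, which is fixed at the end. Put $\nu=\kappa\sqrt K$ and $\theta=\kappa^2K/k$. Writing $a_1,\dots,a_n$ for the eigenvalues of $A$, let
$$\Omega=\Big\{A\in\mathcal S\ \Big|\ \sum_j\min(|a_j|,a_j^2/\theta)=1\Big\}.$$
The sum is continuous and even in $A$, and it increases strictly from $0$ to $\infty$ along each ray. Thus $\Omega$ is compact and symmetric, and $A\mapsto A/\|A\|_F$ is a homeomorphism from $\Omega$ onto the unit sphere of $\mathcal S$.

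For $A\in\Omega$, the eigenvalues of modulus at least $\theta$ have moduli summing to at most $1$. The squares of the others sum to at most $\theta$. Hence
$$\forall A\in\Omega,\ F\in\mathbb S^n\qquad|\langle A,F\rangle|\le\|F\|_2+\sqrt\theta\,\|F\|_F. \tag{6}$$
In particular $\mathbb E\sup_{A\in\Omega}\langle A,\Xi\rangle\le\nu+\sqrt{\theta k}=2\nu$, so Lemma 4 applies.

Suppressing the argument $A$, put $B_s=\pi_{s+1}A-\pi_sA$ and $\Delta_s=\sum_{j\ge s}\rho_j$. By (5), we have $\pi_sA\to A$, $\|\pi_0A\|_F\le C\nu$, and
$$\sqrt K\|B_s\|_F+2^{s/2}\|B_s\|_2\le C\sqrt K(\rho_s+\rho_{s+1}),\qquad\sum_{s\ge0}2^{s/2}\Delta_s\le C\nu. \tag{7}$$

We show that $h$ violates each constraint $A\in\Omega$ by at most $C\kappa K$, and that a short move, continuous in $A$, raises its value by $K/256$.

*Step 1: the violations are small.* Let $\zeta(F)=\langle F,hh^\top\rangle-\mathbb E\langle F,hh^\top\rangle$, which is linear in $F$. As $A$ ranges over $\Omega$, the matrix $B_s$ takes at most $\exp(C2^s)$ values. Apply (B) to the compression of each $\hat B_s$ to $\mathcal H$, with $r$ a large enough universal multiple of $2^s$. Treat $\pi_0A$ likewise at level $s=0$. By the union bound and (7), with probability at least $0.95$, for all $A\in\Omega$ and $s\ge0$,
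$$|\zeta(\pi_0A)|\le C\sqrt K\nu,\qquad|\zeta(B_s)|\le C2^{s/2}\sqrt K(\rho_s+\rho_{s+1}).$$
Summing gives $|\zeta(A)|\le C\sqrt K\nu=C\kappa K$.

By Eq. (2), $\mathbb Ehh^\top=KI-M(\mathcal N)$. Since $\|M(\mathcal N)\|_F^2\le\kappa Kk$, inequality (6) gives $|\langle A,M(\mathcal N)\rangle|\le2\kappa K$. Therefore
$$\forall A\in\Omega\qquad|\langle A,hh^\top-KI\rangle|\le C\kappa K. \tag{8}$$

*Step 2: a lower bound at each scale.* Let $\mathcal T$ be the set of numbers $\theta,2\theta,4\theta,\dots$ not exceeding $3\kappa K$; it contains $\theta$. Let
$$\mathcal T_s=\{t\in\mathcal T\mid t\ge\kappa K2^{-3s/2}\}.$$
These sets increase with $s$, and $|\mathcal T_s|\le3s/2+3$. Use (A), Lemma 3(a), (7) and a union bound as in Step 1. With probability at least $0.95$, for all $A\in\Omega$, $s\ge0$ and $t\in\mathcal T_s$,
$$\begin{aligned}\|G_t(\pi_sA)h\|&\ge\|G_t(\pi_sA)\|_F-C2^{s/2},\\ \|G_t(\pi_{s+1}A)h-G_t(\pi_sA)h\|&\le C\sqrt K(\rho_s+\rho_{s+1})/t.\end{aligned} \tag{9}$$
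From now on, $h$ is a fixed point satisfying (8) and (9).

Fix $A\in\Omega$. For $t\in\mathcal T$, let $s(t)$ be the least $s\ge0$ with $\sqrt K\Delta_s\le2^{s/2}t$. Since $\Delta_s\ge\nu2^{-s}$, we have $t\in\mathcal T_s$ for all $s\ge s(t)$. Telescope (9) from level $s(t)$, and compare $G_t(\pi_{s(t)}A)$ with $G_t(A)$ by Lemma 3(a) and (5). This gives
$$\|G_t(A)h\|\ge\|G_t(A)\|_F-C2^{s(t)/2}-C\sqrt K\Delta_{s(t)}/t\ge\|G_t(A)\|_F-C2^{s(t)/2}.$$
Together with Lemma 3(b), this implies
$$\|G_t(A)h\|^2\ge\frac K8d_t(A)-C2^{s(t)}. \tag{10}$$

*Step 3: summing over the scales.* Every eigenvalue $a$ of $A$ has $|a|\le3\nu\le3\kappa K$. If $|a|\ge\theta$, some $t\in\mathcal T$ lies in $(|a|/2,|a|]$, and for it $ta^2/(a^2+t^2)\ge|a|/4$. If $|a|<\theta$, then $t=\theta$ gives $ta^2/(a^2+t^2)\ge a^2/(2\theta)$. By the definition of $\Omega$,
$$\sum_{t\in\mathcal T}t\,d_t(A)\ge\frac14.$$

The scales with $s(t)=0$ sum to at most $6\kappa K$. Those with $s(t)=s\ge1$ are smaller than $\sqrt K\Delta_{s-1}2^{-(s-1)/2}$, so they sum to at most twice this number. By (7),
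$$\sum_{t\in\mathcal T}t\,2^{s(t)}\le6\kappa K+4\sqrt K\sum_{s\ge0}2^{s/2}\Delta_s\le C\kappa K.$$
For $\kappa$ small enough, (10) now yields
$$\forall A\in\Omega\qquad\sum_{t\in\mathcal T}t\,\|G_t(A)h\|^2\ge\frac K{32}-C\kappa K\ge\frac K{64}. \tag{11}$$

*Step 4: a continuous family of moves.* Let $F_A$ be obtained from $A$ by replacing each eigenvalue $a$ with $\mu=\max(|a|,\theta)$. Then $F_A$ is continuous in $A$, $F_A\succeq\theta I$ and $F_A\succeq-A$. Also
$$\sum_{t\in\mathcal T}\frac t{a^2+t^2}\le\sum_{t\in\mathcal T,\ t\ge\mu}\frac1t+\sum_{t\in\mathcal T,\ t<\mu}\frac t{\mu^2}\le\frac4\mu,$$
where the last sum is empty unless $\mu=|a|$. Thus $\sum_tt(A^2+t^2I)^{-1}\preceq4F_A^{-1}$. A sum of minima is at most the minimum of the sum, so Eqs. (3), (4) and (11) give
$$\gamma_A:=\max_{u\in\mathcal H}\big(2\langle Ah,u\rangle-\langle u,F_Au\rangle\big)\ge\frac K{256}.$$

The maximizer $u^*_A$ is unique and continuous in $A$, and $\langle Ah,u_A^*\rangle=\langle u_A^*,F_Au_A^*\rangle=\gamma_A$. Put $\alpha=K/(256\gamma_A)\le1$ and $u_A=\alpha u_A^*$. Then $\theta\|u_A\|_F^2\le\alpha^2\gamma_A\le K/256$, so $\|u_A\|_F\le\sqrt k/\kappa$. By (8),
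$$\langle A,(h+u_A)(h+u_A)^\top-KI\rangle\ge(2\alpha-\alpha^2)\gamma_A-C\kappa K\ge\frac K{256}-C\kappa K>0, \tag{12}$$
provided $\kappa$ is small enough. We fix $\kappa$ so that (11) and (12) hold.

*Step 5: an exact solution.* Each point of the unit ball of $\mathcal S$ can be written $B=\lambda A/\|A\|_F$ with $\lambda\in[0,1]$ and $A\in\Omega$. Put $w(B)=h+\lambda u_A$, which is well defined and continuous, also at $B=0$. Let $\Phi(B)$ be the orthogonal projection of $w(B)w(B)^\top-KI$ on $\mathcal S$.

By (12), $\langle B,\Phi(B)\rangle>0$ on the unit sphere. If $\Phi$ had no zero, then $-\Phi/\|\Phi\|_F$ would be a continuous map of the ball into itself without fixed points, contrary to Brouwer's theorem. At a zero $B$, the matrix $w(B)$ has the required properties. $\square$

### 3.3. Reduction to small leverage

Throughout this subsection, $A_1,\dots,A_k\in\mathbb S^n$ and $1\le k<\binom{K+2}2$. We first put the Barvinok–Pataki theorem in a form suited to a fixed point argument. The dimension count for a generic cost matrix is the one used by Boumal, Voroninski and Bandeira [17].

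**Lemma 6.** *One can assign to each $X\succ0$ a nonempty convex set $\mathcal O(X)$ of positive semidefinite matrices so that the graph of $\mathcal O$ is closed in $\{X\succ0\}\times\mathbb S^n$, and every $Y\in\mathcal O(X)$ satisfies*
$$\operatorname{rank}Y\le K,\qquad\operatorname{trace}Y\le2\operatorname{trace}X,\qquad\forall i\le k\ \ \langle A_i,Y\rangle=\langle A_i,X\rangle.$$

*Proof.* The symmetric matrices with kernel of dimension $r$ form a manifold of codimension $\binom{r+1}2$. For $r\ge K+1$ this codimension exceeds $k$, so the sum of the manifold and $\operatorname{span}(A_1,\dots,A_k)$ has measure zero. We can therefore choose $F$ with $I\prec F\prec2I$ such that $\dim\ker(F-\sum_i\lambda_iA_i)\le K$ for all $\lambda\in\mathbb R^k$.

Let $\mathcal O(X)$ be the set of optimal solutions of
$$\min\{\langle F,Y\rangle\mid Y\succeq0,\ \forall i\le k\ \langle A_i,Y\rangle=\langle A_i,X\rangle\}.$$
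This set is convex. Since $X$ is feasible and $I\prec F\prec2I$, it is nonempty and the trace bound holds. The optimal value is a finite convex function of $X$ on an open convex set, hence continuous. So the graph is closed.

Finally, $X$ is strictly feasible. By SDP duality there is $\lambda$ such that $F-\sum_i\lambda_iA_i$ is positive semidefinite and orthogonal to every optimal $Y$. The range of $Y$ lies in the kernel of this matrix, which gives the rank bound. $\square$

The splitting of the covariance is defined by a self-consistent reweighting, in the spirit of Lewis's change of density [18]. The weights and the low-rank matrix depend on each other, so we find them together.

**Proposition 7.** *Let $0<\varepsilon\le1$ and $\eta>0$. There are $R\in\mathbb S^n$ with $0\preceq R\preceq I$, a matrix $z\in\mathbb R^{n\times K}$, and subspaces $\mathcal S\subseteq\mathbb S^n$ and $\mathcal N\subseteq\mathbb R^{n\times K}$ of dimension at most $k$, such that:*

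*(a) $\langle A_i,zz^\top\rangle=K\langle A_i,I-R^2\rangle$ for all $i\le k$;*

*(b) $K\operatorname{trace}(I-R^2)\le5k/\varepsilon$ and $\|z\|_F^2\le10k/\varepsilon$;*

*(c) $M(\mathcal S)\preceq\varepsilon KI$ and $M(\mathcal N)\preceq\varepsilon KI$;*

*(d) $\operatorname{dist}(RA_iR,\mathcal S)\le\eta$ and $\operatorname{dist}(RA_iz,\mathcal N)\le\eta$ for all $i\le k$.*

*Proof.* For $W,Y\succeq0$, define the $k\times k$ matrix $\Gamma$ by $\Gamma_{ij}=\operatorname{trace}(A_iWA_jY)$. If $Y=ZZ^\top$, then $\Gamma$ is the Gram matrix of the matrices $B_i=W^{1/2}A_iZ$. Hence
$$\Lambda(W,Y)=\sum_{i,j}\big((\Gamma+\eta^2I)^{-1}\big)_{ij}\,A_iYA_j$$
is well defined, positive semidefinite and continuous in $(W,Y)$.

Diagonalize $\Gamma$ by an orthogonal matrix $O$. The matrices $B'_j=\sum_iO_{ji}B_i$ are pairwise orthogonal, with norms $\sigma_j$ say, and
$$W^{1/2}\Lambda(W,Y)W^{1/2}=\sum_j\frac{B_j'B_j'^\top}{\sigma_j^2+\eta^2}.$$
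Let $\mathcal L$ be the span of those $B'_j$ with $\sigma_j\ge\eta$. Then
$$\operatorname{trace}\big(W^{1/2}\Lambda W^{1/2}\big)\le k,\qquad M(\mathcal L)\preceq2W^{1/2}\Lambda W^{1/2},\qquad\operatorname{dist}(B_i,\mathcal L)\le\eta, \tag{13}$$
the last because $\operatorname{dist}(B_i,\mathcal L)^2=\sum_{j:\sigma_j<\eta}O_{ji}^2\sigma_j^2$.

Put $\beta=1/(nK)$. Consider the compact convex set of pairs $(W,Y)$ with $0\preceq W\preceq(1+\beta)^{-1}I$, $Y\succeq0$ and $\operatorname{trace}Y\le2nK$. Map $(W,Y)$ to the set
$$\Big\{\Big((1+\beta)I+\frac2{\varepsilon K}\big(\Lambda(W,W)+\Lambda(W,Y)\big)\Big)^{-1}\Big\}\times\mathcal O\big(K(I-W)\big).$$
Since $I-W\succ0$, Lemma 6 shows that this map has a closed graph and that its values are nonempty convex subsets of its domain. By Kakutani's theorem [19], it has a fixed point $(W,Y)$.

Let $R=W^{1/2}$. Since $\operatorname{rank}Y\le K$, we can write $Y=zz^\top$ with $z\in\mathbb R^{n\times K}$, and Lemma 6 gives (a). Multiplying the fixed point equation for $W^{-1}$ by $R$ on both sides gives
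$$I-R^2=\beta R^2+\frac2{\varepsilon K}\big(R\Lambda(W,W)R+R\Lambda(W,Y)R\big). \tag{14}$$
Taking traces and using (13), we get $K\operatorname{trace}(I-R^2)\le1+4k/\varepsilon$. With the trace bound of Lemma 6, this proves (b).

By Eq. (14), both $R\Lambda(W,W)R$ and $R\Lambda(W,Y)R$ are at most $\frac{\varepsilon K}2I$. Let $\mathcal S$ be the space $\mathcal L$ obtained for $Z=R$, and let $\mathcal N$ be the one obtained for $Z=z$. Then (c) and (d) follow from (13). $\square$

### 3.4. Analysis of the naive algorithm

We can now prove the main result.

**Theorem 8.** *Let $x'$ be the output of the naive algorithm and let $1\le k\le K(K+3)/2$ be an integer. Let $J\subseteq\{1,\dots,m\}$ be such that the matrices $Q^i$, $i\in J$, span a space of dimension at most $k$. Then $\mathcal D_J\neq\varnothing$ and, for every $\tau\ge0$, with probability at least $1-e^{-\tau^2/2}$,*
$$\operatorname{dist}(x',\mathcal D_J)\le\big(C_0\sqrt k+\tau\big)\sqrt{\frac{\|X^*\|_2}K},$$
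*where $C_0$ is a universal constant.*

*Proof.* Let $A_1,\dots,A_k$ span the same space as the matrices $T^\top Q^iT$, $i\in J$, and put
$$\mathcal V=\{v\in\mathbb R^{n\times K}\mid\forall i\le k\ \ \langle A_i,vv^\top-KI\rangle=0\}.$$
If $v\in\mathcal V$, then $Tv/\sqrt K\in\mathcal D_J$. Since $\|T\|_2^2=\|X^*\|_2$, we have
$$\operatorname{dist}(x',\mathcal D_J)\le\sqrt{\|X^*\|_2/K}\ \operatorname{dist}(g,\mathcal V).$$
By (A), it suffices to show that, with probability at least $1/2$, some point of $\mathcal V$ lies within $C_0\sqrt k$ of $g$.

Let $\kappa$ be the constant of Prop. 5. Fix a universal $\varepsilon\in(0,\kappa]$ for which the bound in Lemma 2 is at most $\kappa\sqrt K$. That lemma is available because $k\le K(K+3)/2\le2K^2$.

For $\eta>0$, take $R,z,\mathcal S,\mathcal N$ from Prop. 7; they do not depend on $g$. Let $h$ be the projection of $g$ on $\mathcal N^\perp$. By Prop. 7(c) and Lemma 2, Prop. 5 applies. So, with probability at least $0.9$, there is $w$ such that
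$$w\perp\mathcal N,\qquad ww^\top-KI\perp\mathcal S,\qquad\|w-h\|_F\le\sqrt k/\kappa.$$

Put $v_\eta=z+Rw$. By Prop. 7(a),
$$\langle A_i,v_\eta v_\eta^\top-KI\rangle=2\langle RA_iz,w\rangle+\langle RA_iR,ww^\top-KI\rangle.$$
By Prop. 7(d), it follows that
$$|\langle A_i,v_\eta v_\eta^\top-KI\rangle|\le\eta\big(2\|w\|_F+\|w\|_F^2+K\sqrt n\big),\qquad\text{where }\|w\|_F\le\|g\|_F+\sqrt k/\kappa. \tag{15}$$

To bound the distance from $g$, write
$$v_\eta-g=z+R(w-h)+R(h-g)-(I-R)g.$$
We have $\mathbb E\|h-g\|_F^2=\dim\mathcal N\le k$. By Prop. 7(b), $\|z\|_F^2\le10k/\varepsilon$ and
$$\mathbb E\|(I-R)g\|_F^2=K\operatorname{trace}\big((I-R)^2\big)\le K\operatorname{trace}(I-R^2)\le5k/\varepsilon.$$
By Markov's inequality, each of these two random squared norms exceeds five times the bound on its mean with probability at most $0.2$. Hence there is an event $\mathcal E_\eta$, of probability at least $1/2$, on which (15) holds and $\|v_\eta-g\|_F\le C_0\sqrt k$. Here $C_0$ depends only on $\kappa$ and $\varepsilon$, so it is universal.

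By the reverse Fatou lemma, with probability at least $1/2$ the matrix $g$ belongs to $\mathcal E_{1/j}$ for infinitely many integers $j$. For such $g$, the corresponding points $v_{1/j}$ have a limit point $v$ with $\|v-g\|_F\le C_0\sqrt k$. By (15), $v\in\mathcal V$. $\square$

The tail bound is strong enough to treat all subsystems together.

**Theorem 9.** *Let $x'$ be the output of the naive algorithm and let $0<\delta<1$. With probability at least $1-\delta$, every nonempty $J\subseteq\{1,\dots,m\}$ of size $k\le K(K+3)/2$ satisfies*
$$\operatorname{dist}(x',\mathcal D_J)\le C_1\sqrt{\|X^*\|_2\,\frac{k\ln(em/k)+\ln(1/\delta)}K},$$
*where $C_1$ is a universal constant.*

*Proof.* There are at most $(em/k)^k$ sets of size $k$. Apply Thm. 8 to each of them with $\tau^2/2=k\ln(2em/k)+\ln(1/\delta)$. The total failure probability is at most $\sum_{k\ge1}2^{-k}\delta=\delta$. The stated bound follows because $\ln(em/k)\ge1$. $\square$

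Take $\delta=0.1$. For $k=1$, the bound is $C\sqrt{\|X^*\|_2\ln(em)/K}$. When $m$ is polynomial in $nK$, this improves [3, Thm. 5] by a factor $\sqrt K$, and it holds for every $n$. If $m\le K(K+3)/2$, we may take $k=m$. The distance from $x'$ to the feasible set of Eq. (1) is then at most $C\sqrt{\|X^*\|_2\,m/K}$.

## 4. The DGP case: optimality of the bounds

For the DGP and the $i$DGP, Thm. 9 says that one run of the algorithm is close to an exact realization of each subgraph with at most $K(K+3)/2$ edges. In $\mathbb R^3$ this means nine edges. Integrating over $\delta$ gives, for $1\le k\le\min(m,K(K+3)/2)$,
$$\mathbb E\max_{|J|=k}\operatorname{dist}(x',\mathcal D_J)\le C\sqrt{\|X^*\|_2\,\frac{k\ln(em/k)}K}.$$
This estimate is attained by very simple graphs.

**Proposition 10.** *For all $K,m\ge1$ there are a DGP instance with $m$ edges and a solution $X^*$ of its SDP relaxation such that, for all $1\le k\le m$,*
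$$\mathbb E\max_{|J|=k}\operatorname{dist}(x',\mathcal D_J)\ge c\sqrt{\|X^*\|_2\,\frac{k\ln(em/k)}K}.$$

*Proof.* Take $m$ disjoint edges of length $1$, so that $n=2m$, and let $X^*=I/2$. In $x'$, edge $i$ has length $\chi_i/\sqrt K$, where the $\chi_i$ are independent chi variables with $K$ degrees of freedom. Since the edges are disjoint,
$$\operatorname{dist}(x',\mathcal D_J)^2=\frac{\|X^*\|_2}K\sum_{i\in J}(\chi_i-\sqrt K)^2. \tag{16}$$

By the central limit theorem, $p=\inf_K\operatorname{Prob}(\sqrt K\le\chi_1\le\sqrt K+1)$ is positive. The density of $\chi_1$ is proportional to $r^{K-1}e^{-r^2/2}$. For $\tau\ge0$, dilating the interval $[\sqrt K,\sqrt K+1]$ by $a=1+\tau/\sqrt K$ gives
$$\operatorname{Prob}(\chi_1\ge\sqrt K+\tau)\ge p\,a^Ke^{-(a^2-1)(\sqrt K+1)^2/2}\ge p\,e^{-3\tau-3\tau^2}.$$
Here we used $K\ln a\ge\tau\sqrt K-\tau^2/2$ and $(a^2-1)(\sqrt K+1)^2/2\le\tau\sqrt K+3\tau+2\tau^2$.

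Let $q=\lfloor m/k\rfloor$ and $\tau=\frac13\sqrt{\ln(eq)}$. Then $3\tau+3\tau^2\le\ln(eq)+\frac12$, so the probability above is at least $c/q$. Hence the largest of $q$ of the variables $|\chi_i-\sqrt K|$ has mean at least $c\sqrt{\ln(eq)}$.

Form $k$ disjoint groups of $q$ edges, and let $J$ consist of the edge with the largest deviation in each group. By the Cauchy–Schwarz inequality, the square root of the sum in Eq. (16) is at least $k^{-1/2}\sum_{i\in J}|\chi_i-\sqrt K|$, whose mean is at least $c\sqrt{k\ln(eq)}$. Finally, $\ln(eq)\ge\frac12\ln(em/k)$. $\square$

The case $k=m$ shows that the order $\sqrt{\|X^*\|_2\,k/K}$ in Thm. 8 is optimal too. It remains to examine the range of $k$.

**Proposition 11.** *Let $K\ge1$, $m=K(K+3)/2+1$ and $J=\{1,\dots,m\}$.*

*(a) There is a DGP instance with $m$ edges, with a feasible SDP relaxation, for which $\mathcal D_J=\varnothing$.*

*(b) For every $n>K$ there is an instance of Eq. (1) with $X^*=I$ for which $\mathcal D_J\ne\varnothing$ and $\mathbb E\operatorname{dist}(x',\mathcal D_J)^2=n$.*

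*Proof.* (a) This is the classical example. The complete graph on $K+2$ vertices has $m$ edges. With unit lengths, $X^*=I/2$ solves the relaxation, but $\mathbb R^K$ contains no regular simplex with $K+2$ vertices.

(b) Let $Q^1,\dots,Q^{m-1}$ be a basis of the traceless symmetric matrices supported on the leading $(K+1)\times(K+1)$ block. Let $Q^m=ne_1e_1^\top-I$, and let all $L_i$ and $U_i$ be zero. Then $X^*=I$ solves the relaxation.

For $x\in\mathcal D_J$, the first $m-1$ equations make the Gram matrix of the first $K+1$ rows of $x$ a multiple of the identity. Its rank is at most $K$, so these rows vanish. The last equation then gives $x=0$. Hence $\mathcal D_J=\{0\}$, while $\mathbb E\|x'\|_F^2=n$. $\square$

Our proof locates an exact solution near $x'$ by two fixed point theorems. It does not provide an efficient way to compute that solution, and we have not estimated the constant $C_0$. Liberti and Vu [3] use $x'$ as the starting point of a local solver, and they record a referee's question about conditions under which gradient descent from $x'$ succeeds. For $m\le K(K+3)/2$, Thm. 8 shows that a nearby feasible point exists with high probability. We leave open whether a descent method finds one.
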